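# Optimal power laws for the finite-size gap of corner-modified banded block-Toeplitz Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the power-law corrections that Cobanera, Alase, Ortiz and Viola found in the eigenvectors of short-ranged tight-binding models, we determine how strong such corrections can be in the eigenvalues. We consider Hermitian banded block-Toeplitz matrices with $N$ sites, block size $d$, range $R$, and a size-independent Hermitian corner modification. Let $\nu=dR\ge2$, and let $\gamma_N$ be the distance from a fixed energy to the spectrum. We prove that either $\gamma_N$ is exponentially small, or $\gamma_N\ge cN^{-(\nu^2+\nu-1)}$ for infinitely many $N$. If the energy lies outside the bulk bands and $\gamma_N\asymp N^{-\beta}\rho^N$, we prove that $|\beta|\le\lfloor\nu^2/2\rfloor$. *Both exponents are attained for every $d$ and $R$*, by fine-tuned corner modifications, although the powers in the eigenvector Ansatz are smaller than $2\nu$. As an application, we show that both exponents can be of order $d^2$ for nearest-neighbor chains with plain open boundaries.

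## 1. Introduction

Banded block-Toeplitz (BBT) matrices describe one-dimensional lattice models that are local and translation-invariant. Boundary conditions enter by changing the corners of the matrix. Cobanera, Alase, Ortiz and Viola [1] solved the resulting eigensystem problem through an exact Ansatz and a *boundary matrix* of fixed size. Their main physical finding was that eigenvectors may contain terms $j^kz^j$, that is, power-law corrections to Bloch waves and to exponential decay (see also [2]). This paper determines how large the corresponding power laws in the *energies* can be.

Consider a Hermitian chain of $N$ sites, with $d$ orbitals per site, range $R$ and a fixed corner modification, and put $\nu=dR\ge 2$. Let $\gamma_N$ be the distance from a fixed energy to the spectrum. For independent fermions at that Fermi energy, $\gamma_N$ is the many-body gap. In the absence of a flat band, the Ansatz only contains powers $k<2\nu$, and no band meets the given energy to order higher than $2\nu$. One would therefore expect the exponents in $\gamma_N$ to be at most linear in $\nu$. We show that they are quadratic, by answering three questions:

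- **Question I:** *How fast can the gap close without closing exponentially?* If $\gamma_N=o(N^{-(\nu^2+\nu-1)})$, then $\gamma_N$ is exponentially small (Theorem 3.2). The rate $N^{-(\nu^2+\nu-1)}$ is attained for all $d$ and $R$ (Theorem 4.2). For a single band of range $2,3,4,5$, the optimal exponents are $5,11,19,29$.

- **Question II:** *How large can the power-law correction to an exponential splitting be?* If the bulk is gapped at the given energy and $\gamma_N\asymp N^{-\beta}\rho^N$, then $\beta$ is an integer with $|\beta|\le\lfloor\nu^2/2\rfloor$ (Theorem 3.3). The value $\beta=\lfloor\nu^2/2\rfloor$ is attained for all $d$ and $R$ (Theorem 4.3).

- **Question III:** *Is a corner modification needed for quadratic growth?* It is not. For open nearest-neighbor chains, both optimal exponents are of order $d^2$ (Corollary 5.2).

The classical results point to linear growth. For a nonnegative scalar banded symbol, the smallest Toeplitz eigenvalue decays with an exponent equal to the largest order of a zero of the symbol [3, 4]. Corner perturbations are known to affect the growth of Toeplitz determinants [5]. In the block case, limiting spectra under such perturbations are studied in [6], and condition numbers of unperturbed matrices in [7]. On the physical side, a splitting $N^{-14}$ occurs in an interacting critical chain [8]. For long-range free fermions, exponents growing linearly with the winding number were conjectured, and partly established, in [9]. We know of no earlier finite-range free-fermion example with an exponent superlinear in $\nu$, and of no earlier sharp bound.

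Our constructions borrow an idea from control theory. In pole placement by output feedback, one prescribes a characteristic polynomial by linearizing at a feedback for which it vanishes identically [10, 11]. Here the size $N$ plays the role of the frequency, and the corner modification that of the feedback. The genericity theorems of [10, 11], and their analogue for complex symmetric feedback [12], do not cover our situation, in which the system is a specific one and the feedback must be Hermitian. Lemma 4.1 supplies what is needed.

Section 2 sets up the boundary matrix. The bounds are proved in Sec. 3 and the extremal examples are built in Sec. 4. Section 5 treats open chains and exact zero modes.

## 2. Preliminaries

The letters $c,C$ denote positive constants independent of $N$. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $N$. A set of sizes is *syndetic* if, for some $K$, it meets every run of $K$ consecutive positive integers. Sesquilinear forms are antilinear in the first argument. We write $V_m$ for the polynomials in $x$ of degree less than $m$, and $\partial=d/dx$.

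**Lemma 2.1.** *Let $f(N)=\sum_zp_z(N)z^N$ be a nonempty finite sum, with distinct $z\ne0$ and nonzero vector-valued polynomials $p_z$. Let $\rho=\max|z|$ and $k=\max_{|z|=\rho}\deg p_z$. Then $\|f(N)\|\le CN^k\rho^N$ for all $N\ge1$, and $\|f(N)\|\ge cN^k\rho^N$ on a syndetic set.*

*Proof.* We have $f(N)/(N^k\rho^N)=\sum_{l=1}^Kv_l\zeta_l^N+o(1)$, with distinct unimodular $\zeta_l$ and $v_l\ne0$. Since the Vandermonde matrix of the $\zeta_l$ is invertible, the largest of any $K$ consecutive values of this sum is bounded below. ∎

### 2.1. Corner-modified Hamiltonians

Fix $d\times d$ matrices $a_l=a_{-l}^\dagger$, vanishing for $|l|>R$. They define the symbol $A(w)=\sum_la_lw^l$ and the map $(\mathbf A\psi)_j=\sum_la_l\psi_{j+l}$ on arbitrary sequences. Let $A_N$ be the truncation of $\mathbf A$ to the sites $1,\dots,N$. A *chain* is a family
$$H_N=A_N+W,\qquad N>2R,$$
where $W$ is a fixed Hermitian $2\nu\times2\nu$ matrix acting on the first $R$ and last $R$ sites. This is a symmetrical corner modification in the sense of [1]. We absorb the reference energy into $a_0$, so that
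$$\gamma_N=\min_{\|\psi\|=1}\|H_N\psi\|.$$
The chain is *bulk-gapped* if $\det A(w)\neq0$ for $|w|=1$.

Grouping sites into cells of $d$ turns a scalar chain of range $dR$ and size $dN$ into a chain with parameters $(d,R,N)$, and preserves a bulk gap. It will therefore suffice to construct scalar examples.

### 2.2. The flux form and boundary conditions

The *window* of a sequence at $j$ is $[\psi]_j=(\psi_{j-R+1},\dots,\psi_{j+R})\in\mathcal W\equiv\mathbb C^{2\nu}$. The *flux*
$$\omega([\phi]_j,[\psi]_j)=\sum_{k\le j<l}\big(\phi_k^\dagger a_{l-k}\psi_l-\phi_l^\dagger a_{k-l}\psi_k\big)$$
is a skew-Hermitian form on $\mathcal W$, independent of $j$. Cancelling interior terms gives Green's identity
$$\sum_{j<i\le j'}\big(\phi_i^\dagger(\mathbf A\psi)_i-(\mathbf A\phi)_i^\dagger\psi_i\big)=\omega([\phi]_{j'},[\psi]_{j'})-\omega([\phi]_j,[\psi]_j).\tag{1}$$

Suppose that $a_R$ is invertible. Then $\omega$ is nondegenerate, since the matrix coupling the two halves of a window is block triangular with diagonal $a_R$. The map $\Psi\mapsto[\Psi]_0$ identifies $\operatorname{Ker}\mathbf A$ with $\mathcal W$, and by (1) the shift $(T\Psi)_j=\Psi_{j+1}$ preserves $\omega$.

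If $T$ acts as $ze^\partial$ on an invariant subspace $V_m$, with $|z|=1$, then $e^{t\partial}$ preserves $\omega$ on $V_m$ for all integers $t$. This is a polynomial identity in $t$, so it holds for all real $t$.

Call a subspace $\mathcal L\subset\mathcal W\oplus\mathcal W$ *isotropic* if $\omega(f,f')=\omega(g,g')$ for all $(f,g),(f',g')\in\mathcal L$. Call it *transversal* if it contains no nonzero $(f,g)$ for which the right half of $f$ and the left half of $g$ vanish.

**Lemma 2.2.** *Let $a_R$ be invertible, and let $\mathcal L$ be isotropic, transversal and of dimension $2\nu$. Every vector $\psi$ on the sites $1,\dots,N$ has a unique extension to $1-R,\dots,N+R$ with $([\psi]_0,[\psi]_N)\in\mathcal L$. Applying $\mathbf A$ to this extension and keeping the sites $1,\dots,N$ defines a chain $H_N$. If $\mathcal L=\mathcal L_1\oplus\mathcal L_2$ with $\mathcal L_i\subset\mathcal W$, then $W$ does not couple the two ends.*

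*Proof.* By transversality, $\mathcal L$ is the graph of a linear map from the $2\nu$ interior values to the $2\nu$ exterior values. Substituting the latter into $\mathbf A\psi$ produces $W$. Hermiticity follows from (1) and isotropy. ∎

### 2.3. The boundary matrix

If $\det A\equiv0$, then $A(w)$ annihilates a nonzero vector polynomial, so $\operatorname{Ker}\mathbf A$ contains a nonzero sequence of finite support. Placing it away from the ends gives $\gamma_N=0$ for large $N$. We assume from now on that $\det A\not\equiv0$.

The rows $R<j\le N-R$ of $H_N\psi=\phi$, together with the overlap of consecutive windows, read
$$C_1[\psi]_j-C_0[\psi]_{j-1}=(0,\dots,0,\phi_j).$$
Here $wC_1-C_0$ is the companion pencil, with $C_1=\operatorname{diag}(1,\dots,1,a_R)$ and determinant $w^\nu\det A(w)$. By Weierstrass's normal form for regular pencils [13], it is equivalent to $(w-J_+)\oplus(wJ_--1)$, where the eigenvalues of $J_+$ have modulus at most $1$ and those of $J_-$ have modulus less than $1$.

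Let $(y_j^+,y_j^-)$ be the corresponding coordinates of $[\psi]_j$. As is customary for descriptor systems [14], we propagate $y^+$ forward and $y^-$ backward. Put $M=N-2R$, $J=J_+\oplus J_-$, and $\xi_t=(y^+_{R+t},y^-_{N-R-t})$ for $0\le t\le M$. Then $H_N\psi=\phi$ becomes the bulk/boundary system
$$\xi_{t+1}=J\xi_t+\eta_t,\qquad B'\xi_0+B''\xi_M=\phi_\partial.\tag{2}$$
Here $\phi_\partial$ collects the $2\nu$ boundary entries of $\phi$, the $\eta_t$ depend linearly on its bulk entries, and the square matrices $B',B''$ do not depend on $N$. Moreover,
$$\sum_t\|\eta_t\|^2\le C\|\phi\|^2,\qquad\sum_t\|\xi_t\|^2\asymp\|\psi\|^2.$$

In these coordinates the boundary matrix of [1] is
$$B_N=B'+B''J^M.$$
It is singular exactly when $H_N$ is. Each $\xi_0$ generates a solution $\psi$ of the homogeneous bulk equation with $\|H_N\psi\|=\|B_N\xi_0\|$ and $\|\psi\|\ge c\|\xi_0\|$. Hence
$$\gamma_N\le C\sigma_{\min}(B_N).\tag{3}$$
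We write each Jordan block of $J$ of size $m$ and eigenvalue $z\ne0$ as $ze^\partial$ on $V_m$, with basis $\pi_k=x^k/k!$.

**Remark 2.3.** For a chain given by Lemma 2.2, extend a bulk solution $\psi$ to $\Psi\in\operatorname{Ker}\mathbf A$. Then $H_N\psi$ is obtained by applying $\mathbf A$ to the difference between the extension prescribed by $\mathcal L$ and $\Psi$. Since $a_{\pm R}$ are invertible, this is a fixed linear function of $([\Psi]_0,[\Psi]_N)$ with kernel $\mathcal L$. Thus, up to a constant invertible factor, the rows of $B_N$ may be taken to be any $2\nu$ linear forms defining $\mathcal L$.

## 3. Structural bounds on the finite-size gap

### 3.1. The rescaled boundary matrix

Let $m_1,m_2,\dots$ be the sizes of the Jordan blocks of $J$ with unimodular eigenvalue, and set
$$\mu=\max(1,m_1,m_2,\dots),\qquad Q=\sum_i\lfloor m_i^2/4\rfloor.$$
Define a diagonal matrix $S$ by $S\pi_k=N^{k-(m_i-1)/2}\pi_k$ on these blocks, and $S=1$ on the others. Then $\det S=1$ and $\|S^{\pm1}\|\le N^{(\mu-1)/2}$. On the unimodular blocks $S\partial S^{-1}=\partial/N$, so $SJ^tS^{-1}$ is uniformly bounded for $0\le t\le N$.

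**Lemma 3.1.** *Suppose that $[B'\ B'']$ has full rank, and let*
$$G_N=(B'S^{-2}B'^\dagger+B''S^{-2}B''^\dagger)^{1/2},\qquad\widehat B_N=G_N^{-1}B_NS^{-1}.$$
*Then $\det G_N\le CN^Q$, and*
$$\gamma_N\ge cN^{-\mu}|\det\widehat B_N|=cN^{-\mu}\,\frac{|\det B_N|}{\det G_N}.\tag{4}$$

*Proof.* By the Cauchy–Binet formula, $(\det G_N)^2$ is the sum of the squared moduli of the maximal minors of $[B'S^{-1}\ \ B''S^{-1}]$. Each minor is a constant times a power of $N$. The exponent is at most the sum of all positive exponents in $S^{-1}\oplus S^{-1}$, which is $Q$.

The matrix $O=G_N^{-1}[B'S^{-1}\ \ B''S^{-1}]$ has orthonormal rows, and
$$\widehat B_N=O\begin{bmatrix}1\\ SJ^MS^{-1}\end{bmatrix}\tag{5}$$
is therefore bounded. Full rank gives $\|G_N^{-1}\|\le C\|S\|$.

Let $H_N\psi=\phi$, and put $\zeta_t=\xi_t-J^t\xi_0=\sum_{s<t}J^{t-1-s}\eta_s$. Then
$$\|S\zeta_t\|\le C\|S\|\sum_s\|\eta_s\|\le CN^{\mu/2}\|\phi\|.$$
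The boundary equation reads $\widehat B_NS\xi_0=G_N^{-1}\phi_\partial-O(0,S\zeta_M)$, and its right side has norm at most $CN^{\mu/2}\|\phi\|$. Since $\widehat B_N$ is bounded, Cramer's rule gives
$$|\det\widehat B_N|\,\|S\xi_t\|\le CN^{\mu/2}\|\phi\|,$$
first for $t=0$ and then for all $t$. Finally, $\|\psi\|\le CN^{\mu/2}\max_t\|S\xi_t\|$. ∎

### 3.2. A threshold for exponential closing

**Theorem 3.2.** *For every chain with $\nu\ge2$, either $\gamma_N=O(e^{-cN})$, or*
$$\gamma_N\ge cN^{-(\nu^2+\nu-1)}$$
*on a syndetic set of sizes.*

*Proof.* Let $J_u$ be $J$ with its non-unimodular blocks replaced by zero. Then $B_N=B'+B''J_u^M+O(e^{-cN})$. If $\det(B'+B''J_u^M)$ vanishes identically, (3) gives the first alternative.

Otherwise this determinant is a nonzero exponential polynomial with unimodular bases. By Lemma 2.1, $|\det B_N|\ge c$ on a syndetic set. In particular $[B'\ B'']$ has full rank, and Lemma 3.1 gives $\gamma_N\ge cN^{-\mu-Q}$ on that set.

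If $\mu=2\nu-1$, then $Q=\nu(\nu-1)$. If $\mu\le2\nu-2$, then $Q\le\mu\sum m_i/4\le\nu(\nu-1)$. In both cases $\mu+Q\le\nu^2+\nu-1$.

There remains the case $\mu=2\nu$, which requires Hermiticity. Here $J=ze^\partial$ is a single block with $|z|=1$, the coefficient $a_R$ is invertible, and we may identify $\mathcal W$ with $V_{2\nu}$ and $T$ with $J$.

*Step 1: the growth of $\det G_N$.* Let $\mathcal L=\operatorname{Ker}[B'\ B'']$, a space of dimension $2\nu$. For $N\ge4R$, each element of $\mathcal L$ is the pair $([\psi]_R,[\psi]_{N-R})$ of a vector for which $H_N\psi$ vanishes on the boundary sites. Hermiticity of $H_N$ and (1) then show that $\mathcal L$ is isotropic.

Since $e^{t\partial}$ preserves $\omega$, we have $\omega(\partial f,g)=-\omega(f,\partial g)$. Consequently $\omega(\pi_k,\pi_l)=0$ for $k+l<2\nu-1$. By nondegeneracy, $\omega(\pi_k,\pi_{2\nu-1-k})\ne0$.

Let $L_k\subseteq\mathbb C^2$ consist of the $\pi_k$-coefficients of the pairs in $\mathcal L$ of degree at most $k$. Isotropy gives
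$$\bar p\,p'=\bar q\,q'\qquad\text{for }(p,q)\in L_k,\ (p',q')\in L_{2\nu-1-k}.\tag{6}$$
Thus $\dim L_k+\dim L_{2\nu-1-k}\le2$. Equality holds, because the dimensions of all the $L_k$ add up to $2\nu$.

Choose a basis of $\mathcal L$ adapted to the filtration by degree. Apply $S\oplus S$, and divide each basis vector of degree $k$ by $N^{k-\nu+1/2}$. The resulting basis of $\operatorname{Ker}O=(S\oplus S)\mathcal L$ converges to a basis of $\mathcal L_\infty=\bigoplus_kL_k\,\pi_k$.

The maximal minors of a full-rank matrix are proportional, up to signs, to the complementary minors of a basis of its kernel. As $\det S=1$, it follows that $\det G_N$ is a constant times the volume spanned by the image of our basis under $S\oplus S$. Therefore $\det G_N\asymp N^{Q_\infty}$, where
$$Q_\infty=\sum_k(k-\nu+\tfrac12)\dim L_k=\nu^2-\sum_{k<\nu}(2\nu-1-2k)\dim L_k.\tag{7}$$

*Step 2: the limiting zero mode.* If $|\det\widehat B_N|$ is bounded below for large $N$, then (4) gives $\gamma_N\ge cN^{-2\nu}$. This suffices, since $2\nu\le\nu^2+\nu-1$.

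Otherwise there are unit vectors $f_N$ with $\widehat B_Nf_N\to0$ along a subsequence. By (5), the distance from $(f_N,z^Me^{M\partial/N}f_N)$ to $\operatorname{Ker}O$ tends to zero. Passing to a further subsequence, we obtain a polynomial $f\ne0$ in $V_{2\nu}$ and a phase $\zeta$ with
$$(f^{(k)}(0),\ \zeta f^{(k)}(1))\in L_k\quad\text{for all }k.$$
Integration by parts and (6) give
$$\int_0^1|f^{(\nu)}|^2dx=\sum_{k<\nu}(-1)^{\nu-1-k}\Big[\overline{f^{(k)}}f^{(2\nu-1-k)}\Big]_0^1=0.$$
Hence $e\equiv\deg f\le\nu-1$, and $L_e\ne0$.

Let $s$ be the least index with $L_s\ne0$. Then $f$ vanishes to order at least $s$ at both $0$ and $1$, so $2s\le e$. If $s=0$, the last sum in (7) is at least $2\nu-1\ge\nu+1$. If $s>0$, then $s<e$, and the sum is at least $(2\nu-1-2s)+(2\nu-1-2e)\ge\nu+1$. In either case $\mu+Q_\infty\le\nu^2+\nu-1$, and (4) completes the proof. ∎

The restriction to a subset of sizes is necessary: the uniform hopping chain has a zero mode at every odd $N$.

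### 3.3. Power-law corrections to an exponential splitting

**Theorem 3.3.** *For a bulk-gapped chain, $\gamma_N\asymp\sigma_{\min}(B_N)$. If in addition $\gamma_N\asymp N^{-\beta}\rho^N$ with $\rho>0$ and $\beta\in\mathbb R$, then $\beta$ is an integer and $|\beta|\le\lfloor\nu^2/2\rfloor$.*

*Proof.* Now $J$ has spectral radius less than one. Hence $B_N$ is bounded, and (2) gives $\|\psi\|\le C(\|\xi_0\|+\|\phi\|)$ and $\|B_N\xi_0\|\le C\|\phi\|$. Together with (3), this proves the first claim. It follows that $\gamma_N\asymp|\det B_N|/\|\operatorname{adj}B_N\|$ whenever $B_N$ is invertible.

Every minor of $B_N$ is a fixed linear combination of minors of $J^M$, and these are products of minors of the blocks. Nilpotent blocks vanish for large $M$. The $(k,l)$ entry of $e^{M\partial}$ is a constant times $M^{l-k}$. On $V_m$, a minor of order $s$ therefore has degree at most $s(m-s)\le\lfloor m^2/4\rfloor$.

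The at most $2\nu$ nonzero roots of $\det A$ are symmetric under $w\mapsto1/\bar w$. So the non-nilpotent blocks of each of $J_\pm$ have total size at most $\nu$. For large $N$, all minors of $B_N$ are thus exponential polynomials with coefficients of degree at most $2\lfloor\nu^2/4\rfloor=\lfloor\nu^2/2\rfloor$.

Let $(\rho_0,k_0)$ and $(\rho_1,k_1)$ be the data that Lemma 2.1 attaches to $\det B_N$ and $\operatorname{adj}B_N$. The hypothesis makes $N^{k_0-k_1+\beta}(\rho_0/\rho\rho_1)^N$ bounded above on one infinite set and bounded away from zero on another. Therefore $\rho=\rho_0/\rho_1$ and $\beta=k_1-k_0$. ∎

## 4. Construction of extremal corner modifications

To attain the bounds we must cancel of order $\nu^2$ powers of $N$ in $\det B_N$, in such a way that a single level absorbs all the cancellations. One lemma achieves this in both regimes.

### 4.1. The assignment lemma

Let $V$ be a complex vector space of dimension $r+\delta+1$, with $r\ge1$ and $\delta\ge0$. Let $e_1(s),\dots,e_r(s),v(s)$ be $V$-valued polynomials of degree at most $\delta$, linearly independent at every $s\in\mathbb C$. Put $E=[e_1\cdots e_r]$ and $q=\delta+\sum_j\deg e_j$. For a linear map $\Lambda:V\to\mathbb C^r$, define
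$$u_\Lambda(s)=\det(\Lambda E)\,v-E\operatorname{adj}(\Lambda E)\,\Lambda v\ \in\ \operatorname{Ker}\Lambda.\tag{8}$$
By Cramer's rule, $u_\Lambda$ is alternating and multilinear in $e_1,\dots,e_r,v$. In particular, $\deg u_\Lambda\le q$.

**Lemma 4.1.** *Suppose that $\Lambda_0$ has the following properties, where $\Gamma=\Lambda_0E$ and $\Delta=\det\Gamma$.*

*(a) The $\delta+1$ coefficients of $v$ form a basis of $\operatorname{Ker}\Lambda_0$.*

*(b) $\Lambda_0$ maps the leading coefficients of the $e_j$ to a basis of $\mathbb C^r$.*

*(c) The zeros of $\Delta$ all lie strictly on one side of the real axis, and $\Gamma$ has rank $r-1$ at each of them.*

*Then, for every real polynomial $P$ of degree at most $2q$, there are pairs $(\Lambda,X)$ arbitrarily close to $(\Lambda_0,0)$, with $X$ a Hermitian form on $V$, such that for some $\kappa>0$*
$$X(u_\Lambda(s),u_\Lambda(s))=\kappa P(s)\qquad\text{for all real }s.\tag{9}$$

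*Proof.* The map $F(\Lambda,X)=X(u_\Lambda(\bar s),u_\Lambda(s))$ is smooth and takes values in the real polynomials of degree at most $2q$. We find a zero $(\Lambda_0,X_0)$ of $F$ at which its derivative is onto. Then $F$ takes the value $\kappa P$ arbitrarily near that point, for small $\kappa>0$. Scaling $X$ down then gives the claim.

*Choice of $X_0$.* Let $\mathcal X$ be the space of sesquilinear forms with $X(v(\bar s),v(s))\equiv0$. Let $p$ be a zero of $\Delta$; such a zero can exist only if $\delta\ge1$. By (c), the range of $E(p)\operatorname{adj}\Gamma(p)$ is spanned by a nonzero vector $w_p\in\operatorname{Ker}\Lambda_0$, which is independent of $v(p)$.

Choose a functional $\ell$ with $\ell(v(p))=0$ and $\ell(w_p)=1$, and write $\ell(v(s))=(s-p)g(s)$. By (a), there is a sesquilinear form with
$$X(v(\bar s'),v(s))=(s-s')g(s).$$
It belongs to $\mathcal X$, and $X(v(\bar p),\cdot)=\ell$ on $\operatorname{Ker}\Lambda_0$. Thus $X\mapsto X(v(\bar p),w_p)$ does not vanish on $\mathcal X$.

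The space $\mathcal X$ is closed under adjoints, so its Hermitian elements span it. A real vector space is not a finite union of proper subspaces. Hence some Hermitian $X_0\in\mathcal X$ has $X_0(v(\bar p),w_p)\ne0$ for all $p$. Equivalently, the polynomial row vector
$$\theta(s)=X_0\big(v(\bar s),\,E(s)\operatorname{adj}\Gamma(s)\,\cdot\,\big)$$
is nonzero at every zero of $\Delta$. Since $u_{\Lambda_0}=\Delta v$, we have $F(\Lambda_0,X_0)=0$.

*The derivative.* Write $f^*(s)=\overline{f(\bar s)}$. Differentiating (8), and using $\Lambda_0v=0$ and $X_0\in\mathcal X$, gives
$$\dot F=\Delta^*\Delta\,b-\Delta^*\,\theta y-\Delta\,(\theta y)^*,\qquad y=\dot\Lambda v,\quad b=\dot X(v(\bar s),v(s)).$$
By (a), $y$ is an arbitrary $\mathbb C^r$-valued polynomial of degree at most $\delta$, and $b$ is an arbitrary real polynomial of degree at most $2\delta$.

The entries of $\theta$ have no common zero with $\Delta$. So $\theta y$ takes every value modulo $\Delta$ as $y$ ranges over $\mathbb C[s]^r$. We have $\theta\Gamma\equiv0\pmod\Delta$, and by (b) every $y$ can be reduced modulo $\Gamma\,\mathbb C[s]^r$ to degree at most $\delta$. Hence the degree restriction on $y$ loses nothing.

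Let $P$ be real of degree at most $2q$. By (c), $\Delta$ and $\Delta^*$ are coprime, so we can choose $y$ such that $\Delta$ divides
$$P+\Delta^*\theta y+\Delta(\theta y)^*.$$
This polynomial is real, so $\Delta^*$ divides it too. It has degree at most $2q$, while $\deg\Delta=q-\delta$ by (b). It therefore equals $\Delta^*\Delta\,b$ with $b$ real of degree at most $2\delta$. Thus $\dot F=P$. ∎

The left side of (9) will appear as a bordered determinant. Fix a real $s$, and let $Z$ be obtained from $[E\ v]$ by a change of basis of determinant $\pm1$. Write $u\equiv u_\Lambda(s)=Z\mathbf c$, and set
$$\mathcal M=\begin{bmatrix}Z^\dagger XZ&(\Lambda Z)^\dagger\\ \Lambda Z&0\end{bmatrix}.$$
Then
$$|\det\mathcal M|=|X(u,u)|,\qquad[\mathcal M^{-1}]_{11}=\frac{\mathbf c\,\mathbf c^\dagger}{X(u,u)}\quad\text{if }X(u,u)\ne0,\tag{10}$$
where $[\,\cdot\,]_{11}$ is the upper-left block. Indeed, if $\Lambda Z$ has rank less than $r$, both $u$ and $\det\mathcal M$ vanish. Otherwise a change of basis of determinant one makes the last column of $\Lambda Z$ zero, and both formulas can be read off.

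In both applications $V$ is a space of polynomials in $x$, and we take
$$b_l=2^l\,\mathrm i,\qquad h(x)=\prod_{l=1}^r(x-b_l),\qquad\Lambda_0f=(f(b_1),\dots,f(b_r)).$$
We keep $\Lambda$ so close to $\Lambda_0$ that (b) still holds. Then $\det(\Lambda E)$ has degree exactly $q-\delta$, and $U\equiv\operatorname{Ker}\Lambda$ has dimension $\delta+1$ and depends continuously on $\Lambda$.

### 4.2. The gapless chain

**Theorem 4.2.** *Let $d=1$, $R\ge2$ and $A(e^{\mathrm ik})=\sin k\,(1-\cos k)^{R-1}$. For every nonzero real polynomial $P$ of degree at most $R(R-1)$, there is a Hermitian $W$ such that*
$$\gamma_N\asymp|P(N)|\,N^{-(R^2+R-1)},$$
*and such that, for $N>2R$, the matrix $H_N$ is singular exactly when $P(N)=0$.*

Taking $P=1$ and grouping sites shows that Theorem 3.2 is optimal for all $d$ and $R$.

*Proof.* Put $n=R-1$ and place site $j$ at $x=j-\frac12$. The symbol has a zero of order $2n+1$ at $w=1$ and a simple zero at $w=-1$. Hence
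$$\mathcal W=V\oplus\mathbb C\chi,\qquad V=V_{2n+1},\quad\chi(x)=\sin\pi x.$$
Invariance of $\omega$ gives $\omega(\chi,(1+T)p)=0$ for $p\in V$. Since $1+T$ is invertible on $V$, the two summands are $\omega$-orthogonal. Because $a_{-l}=-a_l$, the reflection $x\mapsto-x$ also preserves $\omega$.

*Step 1: choice of $\Lambda$ and $X$.* Take $r=\delta=n$ and
$$e_j(s)=\big(x(s-x)\big)^{j-1},\qquad v(s)=h(x)h(s-x)=\prod_l\big(x(s-x)-t_l\big),$$
where $t_l=b_l(s-b_l)$. These vectors form a basis of the polynomials in $V$ that are symmetric under $x\mapsto s-x$. Here $2q=n(n+1)$.

The coefficients of $v$ are $h(x)h^{(k)}(-x)/k!$ for $0\le k\le n$, which gives (a). The leading coefficient of $e_j$ is $x^{j-1}$, which gives (b). Finally, $\Gamma=[t_l^{j-1}]$ is a Vandermonde matrix, and
$$t_l-t_k=(b_l-b_k)(s-b_l-b_k).$$
The sums $b_l+b_k$, $l<k$, are distinct and lie in the upper half-plane, which gives (c). Choose $(\Lambda,X)$ by Lemma 4.1, and write $u=u_\Lambda(N)$.

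*Step 2: the boundary condition.* For $\psi$ defined on the sites $1-R,\dots,N+R$, put $\psi_\pm(x)=\frac12(\psi(x)\pm\psi(N-x))$ and $f_\pm=[\psi_\pm]_0$. Then $[\psi]_0=f_++f_-$, and $[\psi]_N$ is the reflection of $f_+-f_-$. Thus $(f_+,f_-)$ are size-independent coordinates on $\mathcal W\oplus\mathcal W$, in which
$$\omega([\psi]_0,[\psi']_0)-\omega([\psi]_N,[\psi']_N)=2\omega(f_+,f'_-)+2\omega(f_-,f'_+).\tag{11}$$
Write $f_\pm=p_\pm+c_\pm\chi$ with $p_\pm\in V$, and define $\mathcal L$ by
$$\Lambda p_+=0,\qquad\omega(p,p_-)=X(p,p_+)\ \text{ for all }p\in U,\qquad c_-=\mathrm i\,c_+.\tag{12}$$
This space has dimension $2n+2=2\nu$. It is isotropic by (11), because $X$ is Hermitian and $\omega$ is skew-Hermitian.

Transversality is an open condition, so it suffices to check it at $(\Lambda_0,0)$. Let $\mathcal G$ be the space of windows vanishing at $x>0$. We must show that (12) and $f_\pm\in\mathcal G$ force $f_\pm=0$.

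A nonzero multiple of $h$ in $V$ has at most $n$ real zeros. Hence $U\cap\mathcal G=0$ and $\mathcal W=U\oplus\mathcal G$. The flux vanishes on $\mathcal G\times\mathcal G$, so $f_-$ is $\omega$-orthogonal to both $\mathcal G$ and $U$. Therefore $f_-=0$. Then $c_+=0$, and $f_+\in U\cap\mathcal G=0$. Lemma 2.2 now provides $W$.

*Step 3: the lower bound.* By Remark 2.3, we may compute $\det B_N$ by evaluating (12) on $\operatorname{Ker}\mathbf A$. The solution $\chi$ has $(c_+,c_-)=(1,0)$ or $(0,1)$, depending on the parity of $N$. It contributes a factor of modulus one.

The antilinear functionals on $V$ that vanish on $U$ are $(\Lambda\,\cdot)^\dagger\lambda$ with $\lambda\in\mathbb C^n$. The remaining factor is therefore a nonzero constant times the determinant of the map
$$(p_++p_-,\lambda)\longmapsto\Big(X(\cdot,p_+)+(\Lambda\,\cdot)^\dagger\lambda-\omega(\cdot,p_-),\ \ \Lambda p_+\Big),$$
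whose first component is a functional on all of $V$.

Use the basis $(x-N/2)^k$ for both the unknown and the test vector. This change of basis has determinant one and does not change the matrix of $\omega$. By reflection symmetry, $\omega$ vanishes between even and odd $k$. The map is thus block triangular. One diagonal block is constant and invertible. The other is $\mathcal M$, with $Z=[(x-N/2)^{2j}]_{j=0}^n$. Since $x(N-x)=N^2/4-(x-N/2)^2$, the identity (10) applies, and
$$|\det B_N|=\mathrm{const}\cdot|P(N)|$$
with a nonzero constant. This proves the statement about singular sizes. Lemma 3.1, with $\mu=2n+1$ and $Q=n(n+1)$, gives
$$\gamma_N\ge c\,|P(N)|\,N^{-(n^2+3n+1)}.$$

*Step 4: the upper bound.* Let $P(N)\ne0$, and solve $H_N\psi=\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Extend $\psi$ as in Lemma 2.2. Since $\mathbf A(x-N/2)^{2n+1}$ is a nonzero constant, $\psi$ is a multiple of $(x-N/2)^{2n+1}$ plus an element of $\operatorname{Ker}\mathbf A$.

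It follows that $\psi_+=p_++c_+\chi$ on all sites, with $p_+$ symmetric and in $U$. As $u\ne0$, the matrix $\Lambda[E\ v]$ has full rank, so $p_+=\alpha u$ for a scalar $\alpha$. Applying (1), (11) and (12) to $u$ and $\psi$ gives
$$\langle u,\mathbf 1\rangle=-2\omega(u,p_-)=-2X(u,p_+)=-2\alpha\kappa P(N).$$

In (8), the coefficient of $v$ has degree exactly $q-n$ in $N$, and that of $e_j$ has degree at most $q-j+1$. At $x=Nt$ we have $e_j=O(N^{2j-2})$. Hence $N^{-q-n}u(Nt)$ converges, uniformly for $0\le t\le1$, to a nonzero multiple of $t^n(1-t)^n$. In particular,
$$|\alpha|\asymp N^{q+n+1}/|P(N)|.$$
Adding the values on neighboring sites eliminates $\chi$. With the last norm taken over the sites $1,\dots,N-1$, we get
$$\|\psi\|\ge\|\psi_+\|\ge\tfrac12|\alpha|\,\|(1+T)u\|\ge c\,N^{2q+2n+3/2}/|P(N)|.$$
Thus $\gamma_N\le\sqrt N/\|\psi\|\le C|P(N)|N^{-(2q+2n+1)}$. Finally, $2q+2n+1=n^2+3n+1=R^2+R-1$. ∎

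### 4.3. The bulk-gapped chain

**Theorem 4.3.** *Let $d=1$, $R=\nu\ge2$ and $A(e^{\mathrm ik})=(5-4\cos k)^\nu$. There is a Hermitian $W$, which does not couple the two ends, such that*
$$\gamma_N\asymp4^{-N}N^{-\lfloor\nu^2/2\rfloor}.$$

Grouping sites shows that Theorem 3.3 is optimal for all $d$ and $R$.

*Proof.* The symbol has zeros of order $\nu$ at $\frac12$ and $2$. Identify the decaying solutions $2^{-j}f(j)$ with $V=V_\nu\cong\mathbb C^\nu$, taking the monomials as an orthonormal basis.

By shift invariance, $\omega$ vanishes on pairs of decaying solutions and on pairs of growing solutions. We may therefore choose coordinates $g\in\mathbb C^\nu$ on the growing solutions such that
$$\omega((f,g),(f',g'))=f^\dagger g'-g^\dagger f',\qquad T^N=\varepsilon\tau\oplus(\varepsilon\tau^\dagger)^{-1},$$
where $\varepsilon=2^{-N}$ and $\tau=e^{N\partial}$.

*Step 1: choice of $\Lambda$ and $X$.* Take $r=\lfloor\nu/2\rfloor$, $\delta=\nu-1-r$, and
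$$e_j(s)=(x+s)^\delta x^{j-1},\qquad v(s)=(x+s)^\delta h(x).$$
The coefficients of $v$ are nonzero multiples of $x^kh$ for $0\le k\le\delta$, and the leading coefficient of $e_j$ is $x^{j-1}$. Moreover, $\Gamma$ is $\operatorname{diag}((b_l+s)^\delta)$ times an invertible Vandermonde matrix. So (a)–(c) hold. Choose $(\Lambda,X)$ by Lemma 4.1 with $P=1$. Writing $\Pi$ for orthogonal projectors, we may replace $X$ by $\Pi_UX\Pi_U$.

*Step 2: the boundary condition.* Let $K=\operatorname{Span}\{x^\delta,\dots,x^{\nu-1}\}$, and define
$$\mathcal L_1=\{(f,g):f\in K,\ g\perp K\},\qquad\mathcal L_2=\{(f,g):f\in U,\ g-Xf\perp U\}.$$
Each space has dimension $\nu$, and $\omega$ vanishes on each. It suffices to check transversality of $\mathcal L_1\oplus\mathcal L_2$ at $(\Lambda_0,0)$. There, every element $\Psi$ of either space has decaying and growing parts with $\omega(\Psi^{\rm d},\Psi^{\rm g})=0$.

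Suppose that such a $\Psi$ vanishes on $R$ consecutive sites. After a shift, these are $1,\dots,R$. Let $\phi$ equal $\Psi^{\rm d}$ for $j\ge1$ and $-\Psi^{\rm g}$ for $j\le R$; the two definitions agree on the overlap. Then $\phi$ is square-summable, and $(\mathbf A\phi)_j=0$ for $j\le0$. By (1),
$$\langle\phi,\mathbf A\phi\rangle=\sum_{j\ge1}\overline{\Psi^{\rm d}_j}\,(\mathbf A\phi)_j=\omega(\Psi^{\rm d},\Psi^{\rm g})=0.$$
Since $A\ge1$ on the unit circle, $\phi=0$, and so $\Psi=0$. Lemma 2.2 provides $W$.

*Step 3: the gap.* Parametrize a bulk solution by the decaying part $f$ of its window at $0$ and the growing part $g$ of its window at $N$. This is $\xi_0$ up to a constant change of basis. By Remark 2.3, the rows of $B_N$ may be taken to be
$$\Pi_{K^\perp}f,\qquad\Pi_U(g-\varepsilon X\tau f),\qquad\varepsilon\,\Pi_K\tau^\dagger g,\qquad\varepsilon\,\Lambda\tau f.$$
All entries are bounded. The block formed by the first two groups of rows and the variables $(\Pi_{K^\perp}f,\Pi_Ug)$ tends to the identity. Write $\Pi_{U^\perp}g=\Lambda^\dagger\lambda$. In the remaining variables $(\Pi_Kf,\lambda)$, the Schur complement of that block is
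$$\begin{bmatrix}\varepsilon&0\\0&1\end{bmatrix}\mathcal M\begin{bmatrix}\varepsilon&0\\0&1\end{bmatrix},\qquad Z=\tau|_K=[(x+N)^{\delta+j}]_{j=0}^r.$$
The matrix $Z$ differs from $[E\ v]$ by a unitriangular change of basis, so (10) applies with $X(u,u)=\kappa$. The entries of $\mathcal M^{-1}$ are polynomials in $N$. Hence the upper-left block dominates the inverse of the Schur complement, and Theorem 3.3 gives
$$\gamma_N^{-1}\asymp4^N\|\mathbf c\|^2.$$

Here $\mathbf c$ is the coefficient vector of $\tau^{-1}u$. By (8),
$$\tau^{-1}u=x^\delta\Big(\det(\Lambda E)\,h(x-N)-\sum_{j=1}^r\alpha_j(N)(x-N)^{j-1}\Big),$$
where $\det(\Lambda E)$ has degree exactly $r\delta$ and $\deg\alpha_j\le r\delta$. Therefore $\|\mathbf c\|\asymp N^{r(\delta+1)}$. Finally, $2r(\delta+1)=2r(\nu-r)=\lfloor\nu^2/2\rfloor$. ∎

## 5. Applications

### 5.1. Nearest-neighbor chains with open boundaries

End potentials can be traded for additional orbitals.

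**Lemma 5.1.** *Let $H_N$ be a chain with $R=1$ and block size $d_0$, whose corner modification consists of $W_1$ on site $1$ and $W_2$ on site $N$. There is a chain with $R=1$, $W=0$ and block size $3d_0$ whose gap satisfies $\gamma'_N\asymp\gamma_N$. It is bulk-gapped if $H_N$ is.*

*Proof.* Write $W_i=F_i^\dagger D_iF_i$, with $D_i$ diagonal with entries $\pm1$. Add orbitals $\phi_j,\phi'_j\in\mathbb C^{d_0}$ at each site, and set $\psi_0=\psi_{N+1}=0$. With $D[y]=y^\dagger Dy$, consider the quadratic form
$$\langle\psi,H_N\psi\rangle+\sum_{j=1}^ND_1[\phi_j+F_1\psi_{j+1}]+\sum_{j=1}^ND_2[\phi'_j+F_2\psi_{j-1}].$$
The two sums supply the potential $W_1$ on the sites $2,\dots,N$ and $W_2$ on the sites $1,\dots,N-1$. The form is therefore that of an unmodified block-tridiagonal Toeplitz matrix.

This matrix is congruent to the direct sum of $H_N$ and a diagonal matrix of signs. The congruence and its inverse are bounded uniformly in $N$, so $\gamma'_N\asymp\min(\gamma_N,1)\asymp\gamma_N$. The same congruence relates the symbols on the unit circle. ∎

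**Corollary 5.2.** *Let $k\ge2$. Among chains with $R=1$ and $W=0$, there are:*

*(i) for every $d\ge6k$, a chain with $\gamma_N\asymp N^{-(k^2+k-1)}$;*

*(ii) for every $d\ge3k$, a bulk-gapped chain with $\gamma_N\asymp4^{-kN}N^{-\lfloor k^2/2\rfloor}$.*

*Proof.* Take the chains of range $k$ from Theorem 4.2, with $P=1$, and from Theorem 4.3. Group their sites into cells of $k$. For (ii), apply Lemma 5.1 directly.

For (i), take $2N$ cells and merge cell $j$ with cell $2N+1-j$. The result has block size $2k$. The corner modification becomes a potential on the first site, and the middle bond becomes a potential on the last site. Now apply Lemma 5.1.

In both cases, decoupled orbitals of energy $1$ bring the block size up to $d$. ∎

Table 1 summarizes the largest possible exponents.

| Class | $\alpha$ in $\gamma_N\asymp N^{-\alpha}$ | $\beta$ in $\gamma_N\asymp N^{-\beta}\rho^N$, bulk-gapped |
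|---|---|---|
| Hermitian $W$, $\nu=dR\ge2$ | exactly $\nu^2+\nu-1$ | exactly $\lfloor\nu^2/2\rfloor$ |
| $W=0$, $R=1$ | between $d^2/36-O(d)$ and $d^2+d-1$ | between $d^2/18-O(d)$ and $d^2/2$ |

*Table 1. Optimal finite-size exponents of Hermitian chains.*

### 5.2. Exact power-law modes revisited

In the Majorana chain analyzed in [1], a band-edge eigenvector with a power-law term exists only when a condition linear in $N$ holds. Theorem 4.2 shows that, for a single band of range $R$, the corresponding condition can be any real polynomial equation of degree up to $R(R-1)$.

In particular, choose any set of at most $R(R-1)$ sizes larger than $2R$. One fixed corner modification then produces an exact zero mode at precisely those sizes. By Step 3 of the proof, these modes have no component along $\chi$, so their amplitudes are polynomials in the site index.

## 6. Summary and Outlook

The Ansatz of [1] limits the powers in an eigenvector to degree less than $2\nu$. We have shown that the finite-size gap of a Hermitian chain obeys quadratic limits instead, and we have found them exactly. The difference arises because the gap is governed by minors of the boundary matrix, to which a Jordan block of size $m$ contributes up to $\lfloor m^2/4\rfloor$ powers of $N$. With the single dispersion relation of Theorem 4.2, the boundary condition alone selects any integer exponent from $2R-1$ to $R^2+R-1$.

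Our extremal examples are fine-tuned and use complex couplings. They come from the open mapping theorem, with no estimate of the size at which the asymptotic law sets in. Passing to the real form of $H_N\oplus\overline{H_N}$ shows that quadratic growth survives with real couplings, at the cost of doubling $d$. The exact optimal exponents within each symmetry class, and for $W=0$, remain open.
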